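\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\mathbb{F}_b(\X)}
\newcommand{\Mw}{\mathbb{M}_w^+}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LP}{\ensuremath{(\mathrm{P})}}
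\newcommand{\LD}{\ensuremath{(\mathrm{P}^*)}}
\newcommand{\LDb}{\ensuremath{(\mathrm{P}_b^*)}}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title{On Strong Duality and Dual Solvability for Constrained and Unconstrained Average-Cost Markov Decision Processes without Compactness or Majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear program that minimizes the average cost of a Markov decision process (MDP) over its stationary state-action distributions. The state and action spaces are Borel, and the costs are nonnegative and Borel measurable. We prove that there is no duality gap, and that the dual program has an optimal solution, whenever the program is consistent and no transition probability is singular with respect to one fixed measure. No compactness, continuity, cost growth or majorization is assumed, so the result covers all countable-state MDPs and all MDPs with transition densities. The dual variable may be unbounded, subject to a one-sided growth condition, and the dual constraint is imposed outside a set that is null for every feasible distribution. Examples show that these features cannot be avoided. Our general theorem also allows a singular part in the model, and it contains Yu's duality theorem for countable action spaces and strictly unbounded costs. We extend the results to constrained MDPs.
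\end{abstract}

\noindent{\bf Keywords:} Markov decision processes; Borel state and action spaces; average cost; constraints; infinite-dimensional linear programs; duality; dual attainment

\tableofcontents

\section{Introduction}

This paper concerns linear programming (LP) duality for discrete-time Markov decision processes (MDPs) under the long-run average cost criterion. The primal program minimizes the expected one-stage cost $c$ over the stationary state-action distributions of the MDP. The dual program seeks the largest $\rho$ for which the inequality
\begin{equation}\label{eq-bell}
\rho+h(x)\le c(x,a)+\int h(y)\,q(dy\mid x,a)
\end{equation}
has a solution $h$, where $q$ is the transition kernel. We ask when the two values agree, and when the dual value is attained, if the data of the model are merely measurable.

For uncountable state spaces, duality was proved by Yamada \cite{Yam} for compact, geometrically ergodic models, and by Hern\'andez-Lerma and Lasserre \cite{HL94}, \cite[Chap.~12]{HL99} for weakly continuous kernels and inf-compact costs. Constrained versions are given in \cite{HGL,KNH}. The work closest to ours is that of Yu \cite{Yu22}, which builds on \cite{Yu20}. Yu allows discontinuities in the state variable. In exchange, the action space must be countable and discrete, the cost must be strictly unbounded, and, away from a continuous part of the model, the transition probabilities must be locally majorized by finite measures. The dual program in \cite{Yu22} has bounded variables $h$ and is in general not solvable. The average cost optimality equation (ACOE) is obtained there under an extra hypothesis on a maximizing sequence.

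Several other lines of research bear on our question. Arapostathis and Y\"uksel \cite{AY} give conditions for the existence of optimal stationary distributions when the kernel is continuous in the action only. Meyn \cite{Mey} and Arapostathis and Borkar \cite{AB} use regeneration to solve the ACOE under norm-like or near-monotone costs and recurrence hypotheses. Bahari Kordabad et al.\ \cite{KMSS} show that unbounded solutions of \eqref{eq-bell}, with a growth condition that they make locally checkable, certify the exact average cost of an uncontrolled, countable, irreducible, positive recurrent chain. For general moment constraints, Larsson, Ramdas and Ruf \cite{LRR} describe all valid bounds through the weak closure of the cone generated by the constraints. With infinitely many constraints, that description does not supply a multiplier $h$.

We show that duality requires neither compactness nor majorization, once the dual program is suitably formulated. Our contributions are the following.
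\begin{enumerate}
\item[(i)] For Borel state and action spaces we prove the absence of a duality gap under a single condition, Assumption~\ref{as-ns}, which is implied by the assumptions of \cite{Yu22} (Theorem~\ref{thm-main}). It holds for \emph{every} nonnegative Borel cost if no $q(\cdot\mid x,a)$ is singular with respect to a fixed measure.
\item[(ii)] In the latter case we prove that the dual program is solvable, and we obtain an ACOE with no hypothesis on maximizing sequences (Corollary~\ref{cor-ns}). To our knowledge, this is new even for the majorized models of \cite{Yu22}.
\item[(iii)] We identify the dual value for constrained MDPs and give conditions for its attainment (Theorem~\ref{thm-con}).
\end{enumerate}
Our dual program has more feasible points than that of \cite{Yu22}. Examples~\ref{ex-1}--\ref{ex-3} show that each enlargement is needed, and Example~\ref{ex-4} shows that a gap can remain if Assumption~\ref{as-ns} is dropped. Under the assumptions of \cite{Yu22}, our theorems also give back the conclusions of \cite[Thms.~3.1 and 4.2]{Yu22} for the original, bounded dual program.

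The idea of regaining duality by relaxing both the integrability of the dual variables and the set on which the constraint holds comes from the work of Beiglb\"ock, Nutz and Touzi \cite{BNT} on martingale transport. First-passage costs have been used as bias functions since Derman and Veinott \cite{DV}, and small sets and taboo kernels are standard tools \cite{Num}. What we add is a construction of one function $h$ that works for all stationary distributions at once, in a model with no assumed communication or stability structure.

Section~\ref{sec-2} describes the model and our assumption. Sections~\ref{sec-3} and~\ref{sec-4} state the results for unconstrained and constrained MDPs. Section~\ref{sec-5} contains the proofs.

\section{Preliminaries}\label{sec-2}

For a Borel space $X$, let $\cP(X)$ be the space of Borel probability measures on $X$ with the weak topology, and let $\mathbb F_b(X)$ be the space of bounded Borel functions. We write $\ip{\eta}{f}=\int f\,d\eta$ and $f^+=\max\{f,0\}$. A kernel $T$ acts on functions by $f\mapsto Tf$ and on measures by $\eta\mapsto\eta T$. Finite Borel measures are extended to universally measurable sets by completion.

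\subsection{MDP Model and Stationary Pairs}

The state space $\X$ and the action space $\A$ are Borel spaces. The admissible state-action pairs form a Borel set $\Gamma\subset\X\times\A$. As usual, we assume that $\Gamma$ contains the graph of a Borel map from $\X$ to $\A$; for countable $\A$ this only says that every state has an admissible action. The transition kernel $q:\Gamma\to\cP(\X)$ and the cost $c:\Gamma\to[0,\infty)$ are Borel measurable. For a Borel measurable policy $\pi$ and an initial distribution $\zeta$, let
\[
J(\pi,\zeta):=\limsup_{n\to\infty}\frac1n\,\E^\pi_\zeta\sum_{k=0}^{n-1}c(x_k,a_k),\qquad
\rho^*:=\inf_{\pi,\zeta}J(\pi,\zeta).
\]

Put $w:=1+c$, and let $\Mw$ be the set of nonnegative Borel measures $\eta$ on $\Gamma$ with $\ip{\eta}{w}<\infty$. Let $\hat\eta$ denote the marginal of $\eta$ on $\X$, and define
\[
Qh(x,a):=\int h(y)\,q(dy\mid x,a),\qquad
\partial\eta:=\hat\eta-\int_\Gamma q(\cdot\mid x,a)\,\eta(d(x,a)).
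\]
The signed measure $\partial\eta$ has total mass zero. The set of stationary state-action distributions with finite cost is
\[
\cG:=\{\gamma\in\Mw\mid\gamma(\Gamma)=1,\ \partial\gamma=0\}.
\]
Each $\gamma\in\cG$ can be written as $\gamma=p\otimes\mu$, that is, $\gamma(d(x,a))=\mu(da\mid x)p(dx)$, with $\mu$ a stationary policy. The measure $p=\hat\gamma$ is invariant for the kernel $P(x,\cdot):=\int q(\cdot\mid x,a)\mu(da\mid x)$. Following \cite{Yu20}, we call $(\mu,p)$ a \emph{stationary pair}; its average cost is $\ip{\gamma}{c}$.

Whenever some $\gamma\in\cG$ is under discussion, $\mu$, $p$ and $P$ have this meaning, and $\bar f(x):=\int f(x,a)\mu(da\mid x)$. If $p(E)=0$, then $P^n(x,E)=0$ for all $n$ and $p$-almost all (a.a.) $x$. So statements about $P^n(x,\cdot)$ for $p$-a.a.\ $x$ do not depend on the version of $\mu$.

\subsection{Model Assumption}

\begin{definition}[singular stationary distributions]
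Let $\nu\in\cP(\X)$. We call $\gamma\in\cG$ \emph{$\nu$-singular} if, for $p$-a.a.\ $x$, we have $P^n(x,\cdot)\perp\nu$ for every $n\ge1$.
\end{definition}

\begin{definition}[tame sets]\label{def-tame}
A Borel set $S\subset\Gamma$ is \emph{tame} if for each $\delta>0$ there are a compact set $K\subset S$ and a function $g\in\Fb$ such that, restricted to $K$, $q$ is continuous and $c$ is lower semicontinuous, and
\begin{equation}\label{eq-tame}
\ind_{S\setminus K}(x,a)\le\delta\,w(x,a)+g(x)-Qg(x,a),\qquad\forall\,(x,a)\in S.
\end{equation}
\end{definition}

The empty set is tame. So is any set on which $q$ is continuous and $c$ has compact sublevel sets (take $g=0$).

\begin{assumption}\label{as-ns}
There are $\nu\in\cP(\X)$ and a tame set $S$, possibly empty, such that $\gamma(S)=1$ for every $\nu$-singular $\gamma\in\cG$.
\end{assumption}

This assumption places no topological condition on the model outside $S$. For comparison, \cite{Yu22} assumes that $\A$ is countable and discrete, that $\rho^*<\infty$, and that the following hold.
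\begin{itemize}
\item[(SU)] There are compact sets $\Gamma_j\uparrow\Gamma$ with $\inf_{\Gamma\setminus\Gamma_j}w\to\infty$.
\item[(M)] For each $j$ there are an open set $O_j\supset\proj_\X\Gamma_j$, a closed set $D_j\subset\X$ and a finite measure $\nu_j$ with $q((O_j\setminus D_j)\cap B\mid x,a)\le\nu_j(B)$ for all Borel $B$ and all $(x,a)\in\Gamma$. On $\Gamma\cap(D_j\times\A)$, $q$ is continuous and $c$ is lower semicontinuous.
\end{itemize}

\begin{prop}[sufficient conditions]\label{prp-suff}\hfill
\begin{itemize}
\item[\rm(i)] Assumption~\ref{as-ns} holds if $S$ is tame and $q(\cdot\mid x,a)\not\perp\nu$ for all $(x,a)\in\Gamma\setminus S$.
\item[\rm(ii)] Suppose that (SU) and (M) hold, and that $q$ and $c$ extend to Borel maps from $\X\times\A$ into $\cP(\X)$ and $\R$ that are continuous in $a$. (Such extensions always exist if $\A$ is countable and discrete.) Then Assumption~\ref{as-ns} holds with $S=\Gamma$. It also holds with
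\[
S=\textstyle\{(x,a)\in\Gamma\mid x\notin\bigcup_j(O_j\setminus D_j)\},
\]
and this set is empty if all the $D_j$ are empty.
\end{itemize}
\end{prop}

By part (i), Assumption~\ref{as-ns} holds with $S=\varnothing$ for every countable-state MDP. The same is true for every system $x_{n+1}=F(x_n,a_n)+\xi_n$ in $\R^k$, with $F$ Borel, whose i.i.d.\ noise has a nonzero absolutely continuous component. Degenerate noise can be accommodated too. For a scalar system $y_{n+1}=F(y_n,\dots,y_{n-k+1},a_n)+\xi_n$ whose noise has a density, $P^k(x,\cdot)$ has a density on $\R^k$ under every stationary policy, so again $S=\varnothing$ will do.

\subsection{Invariant Sets, Ergodic Averages and Measurable Selection}\label{sec-tools}

Let $\gamma\in\cG$. A universally measurable set $B\subset\X$ is \emph{$\gamma$-invariant} if $P(x,B)=1$ for $p$-a.a.\ $x\in B$. Since $pP=p$, this is equivalent to $P\ind_B=\ind_B$ $p$-almost everywhere (a.e.). The $\gamma$-invariant sets therefore form a $\sigma$-algebra. For such a set, $P^n(x,B)=1$ for all $n$ and $p$-a.a.\ $x\in B$, and $q(B\mid x,a)=1$ for $\gamma$-a.a.\ $(x,a)$ with $x\in B$. If $p(B)>0$, then $\gamma$ conditioned on $\{x\in B\}$ belongs to $\cG$ and has the same policy $\mu$.

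We use two known theorems.
\begin{itemize}
\item \emph{Ergodic theorem} \cite[Thm.~2.3.4]{HL03}. If $g\in L^1(p)$, then $n^{-1}\sum_{k<n}P^kg$ converges $p$-a.e.\ to some $g^*\in L^1(p)$ with $\ip{p}{g^*}=\ip{p}{g}$.
\item \emph{Selection theorem} \cite[Props.~7.47 and 7.50]{BS}. Let $X,Y$ be Borel spaces, and let $E\subset X\times Y$ and $F:E\to\R$ be Borel. Then $\proj_XE$ and $F_*(x):=\inf\{F(x,y)\mid(x,y)\in E\}$ are universally measurable. For each $\epsilon>0$ there is a universally measurable map $y(\cdot)$ on $\proj_XE$ with $(x,y(x))\in E$ and $F(x,y(x))\le\max\{F_*(x)+\epsilon,-1/\epsilon\}$.
\end{itemize}
Throughout, $\inf\varnothing=+\infty$.

\section{Linear Programming for Average-Cost MDPs}\label{sec-3}

\subsection{Primal and Dual Linear Programs}

The two programs studied in \cite{Yu22} are
\begin{align*}
\LP\qquad&\text{minimize }\ip{\gamma}{c}&&\text{subject to }\gamma\in\cG,\\
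\LDb\qquad&\text{maximize }\rho&&\text{subject to }\rho+h\le c+Qh\ \text{ on }\Gamma,\quad\rho\in\R,\ h\in\Fb.
\end{align*}
We keep \LP{} unchanged and enlarge the dual. A property of state-action pairs holds \emph{quasi-surely} (q.s.) if it holds $\gamma$-a.e.\ for every $\gamma\in\cG$. Let $\cH$ be the set of universally measurable functions $h:\X\to\R$ such that, for every $\gamma\in\cG$ and $p$-a.a.\ $x$,
\begin{equation}\label{eq-growth}
P^nh^+(x)<\infty\quad\forall\,n,\qquad\lim_{n\to\infty}n^{-1}P^nh^+(x)=0.
\end{equation}
This is a one-sided form of the growth condition familiar from verification theorems for the ACOE. The set $\cH$ is a convex cone. By the ergodic theorem, it contains every $h$ whose positive part is $\hat\gamma$-integrable for all $\gamma\in\cG$. In particular, it contains $\Fb$ and the weighted space used in \cite[Chap.~12.3]{HL99}. For $h\in\cH$, the integral $Qh$ is q.s.\ well defined in $[-\infty,\infty)$. Our dual program is
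\[
\LD\qquad\text{maximize }\rho\qquad\text{subject to }\rho+h\le c+Qh\ \text{ q.s.},\quad\rho\in\R,\ h\in\cH.
\]

\begin{prop}[weak duality and complementarity]\label{prp-weak}
In every model, $\sup\LDb\le\sup\LD\le\inf\LP$. If $(\rho,h)$ is feasible for \LD, $\gamma\in\cG$ and $\ip{\gamma}{c}=\rho$, then $\rho+h=c+Qh$ holds $\gamma$-a.e.
\end{prop}

\subsection{Optimality Results and Discussion}

For the set $S$ in Assumption~\ref{as-ns}, let
\[
\rho_S:=\inf\{\ip{\gamma}{c}\mid\gamma\in\cG,\ \gamma(S)=1\}.
\]
Thus $\rho_S\ge\inf\LP$, and $\rho_S=+\infty$ if $S=\varnothing$.

\begin{theorem}[absence of a duality gap and dual solvability]\label{thm-main}
Let Assumption~\ref{as-ns} hold.
\begin{itemize}
\item[\rm(i)] The two values agree: $\sup\LD=\inf\LP$.
\item[\rm(ii)] If $\inf\LP<\rho_S$, then \LD{} has an optimal solution. In particular, this is so if \LP{} is consistent and $S=\varnothing$.
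\item[\rm(iii)] If $S=\Gamma$, then $\sup\LDb=\inf\LP=\rho^*$, and \LP{} has an optimal solution when this value is finite.
\end{itemize}
\end{theorem}

The main special case is the following.

\begin{cor}[nonsingular kernels]\label{cor-ns}
Suppose that \LP{} is consistent, with value $\rho$, and that for some $\sigma$-finite measure $\nu$ we have $q(\cdot\mid x,a)\not\perp\nu$ for all $(x,a)\in\Gamma$. Then there are $h\in\cH$ and a universally measurable set $\Gamma_0\subset\Gamma$, with $\gamma(\Gamma_0)=1$ for all $\gamma\in\cG$, such that \eqref{eq-bell} holds on $\Gamma_0$. For every optimal solution $p^*\otimes\mu^*$ of \LP{} and $p^*$-a.a.\ $x$,
\begin{equation}\label{eq-acoe}
\rho+h(x)=\min_{a:\,(x,a)\in\Gamma_0}\{c(x,a)+Qh(x,a)\},
\end{equation}
and $\mu^*(\cdot\mid x)$ is concentrated on the minimizers. If $q(\cdot\mid x,a)\ll\nu$ for all $(x,a)\in\Gamma$, then $h$ can be chosen Borel measurable.
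\end{cor}

\begin{rem}[comparison with \cite{Yu22}]
By Prop.~\ref{prp-suff}(ii), Theorem~\ref{thm-main}(iii) contains \cite[Thm.~3.1]{Yu22}. That part rests on a standard compactness argument together with Yu's use of Lusin's theorem. The new content is in parts (i) and (ii). Under the assumptions of \cite{Yu22} with all $D_j$ empty, we may apply the theorem with $S=\Gamma$ and again with $S=\varnothing$. This gives $\min\LP=\max\LD=\rho^*$. Proposition~\ref{prp-weak} then yields \eqref{eq-acoe} without the integrability hypothesis on maximizing sequences made in \cite[Prop.~3.1]{Yu22}. The restriction to $\Gamma_0$ in \eqref{eq-acoe} cannot be removed (Example~\ref{ex-2}(b)).
\end{rem}

\begin{rem}[what does not extend]
When $S\ne\Gamma$, the theorem is a statement about the best stationary pairs. The program \LP{} need not be solvable: take one state, $\A=\{1,2,\dots\}$ and $c=1/a$. Its value may also exceed $\rho^*$ (Example~\ref{ex-2}(a)). So these two conclusions of \cite[Thm.~3.1]{Yu22} are false in the generality of parts (i) and (ii).
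\end{rem}

The next three examples satisfy Assumption~\ref{as-ns} with $S=\varnothing$. They account for the form of \LD.

\begin{example}[$h$ must be allowed to be unbounded]\label{ex-1}
Let $\X=\{0,1,2,\dots\}$, with one action and $c=\ind_{\{0\}}$. The chain moves from $x\ge1$ to $x-1$, and from $0$ to $k\ge1$ with probability $2^{-k}$. The mean return time to $0$ is $3$, so $\min\LP=\rho^*=1/3$. For $x\ge1$, \eqref{eq-bell} reads $\rho+h(x)\le h(x-1)$, so $\sup\LDb=0$. On the other hand, $\rho=1/3$ and $h(x)=-x/3$ solve \LD. If we identify each $x\ge1$ with $1/x$, then $\X$ is compact and (SU) holds.
\end{example}

\begin{example}[an exceptional set must be allowed]\label{ex-2}
(a) Let $\X=\{0,1\}$ and $\A=\{1,2,\dots\}$. State $1$ is absorbing and costs $1$. At state $0$ the cost is $0$, and action $a$ leads to state $1$ with probability $1/a$. Then $\inf\LP=1$. If a real-valued $h$ satisfies \eqref{eq-bell} on all of $\Gamma$, then $\rho\le(h(1)-h(0))/a$ for all $a$, so $\rho\le0$. Using actions $a_n$ with $\sum_n1/a_n$ small shows that $\rho^*=0$.

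(b) For attainment, an exceptional set is needed even under (SU) and (M). Let $\X=[0,1]\cup\{2\}$ and $\A=\{0,1\}$. State $2$ is absorbing and costs $1$. At $x\in[0,1]$, action $0$ costs $1$ and leads to a uniformly distributed point of $[0,1]$. Action $1$ costs $0$; it leads to state $2$ with probability $x$ and to a uniformly distributed point otherwise. The kernel is majorized by Lebesgue measure plus $\delta_2$. The balance equation at state $2$ shows that no $\gamma\in\cG$ charges $[0,1]\times\{1\}$, so $\inf\LP=1$. Suppose that $\rho=1$ and $h\in\cH$ satisfy \eqref{eq-bell} for both actions at Lebesgue-a.a.\ $x\in[0,1]$. Action $0$ gives $h\le b:=\int_0^1h<\infty$ a.e., so $h=b$ a.e. Action $1$ then gives $1\le x(h(2)-b)$ for a.a.\ $x$, which is impossible.
\end{example}

\begin{example}[the growth condition must be one-sided]\label{ex-3}
The states are $i$ and $i'$, for $i\ge0$. At $i$ there are two actions, each of cost $1$. ``Continue'' leads to $i+1$ or $0$ with equal probabilities, and ``exit'' leads to $i'$. At $i'$ the cost is $0$, and the chain moves to $0$ with probability $2^{-i}$ and otherwise stays. The nonpositive function $h(i)=(1-2^i)/2$, $h(i')=-2^{i-1}$ satisfies \eqref{eq-bell} with $\rho=1/2$, so $\inf\LP\ge1/2$.

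Every state-action pair is charged by some $\gamma\in\cG$. Hence any feasible $(\rho,h)$ with $\rho>0$ satisfies $h(i)\le1+h(0)-\rho2^i$. The policy that always continues is positive recurrent and has $P^n(0,\{i\})=2^{-i-1}$ for $i<n$. Therefore $P^n|h|(0)\ge\rho n/2-|1+h(0)|$. With $|h|$ in place of $h^+$ in \eqref{eq-growth}, the dual value would thus be $0$.
\end{example}

The last example shows that the absence of a gap is not built into the definition of \LD. It uses the well-known fact that the binary odometer has no measurable transversal.

\begin{example}[Assumption~\ref{as-ns} cannot be dropped]\label{ex-4}
Let $\X\subset\{0,1\}^{\mathbb N}$ consist of the sequences in which the digit $1$ has limiting frequency $1/3$. Let $\theta$ be addition of one with carry. It is a Borel bijection of $\X$, and two points lie on the same orbit exactly when they differ in finitely many digits. Since $\theta$ permutes the cylinders of each length cyclically, a finite $\theta$-invariant signed measure is a multiple of the fair coin measure. If it is carried by $\X$, it is zero.

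Let $\A=\{1,-1\}$, let the next state be $\theta^ax$, and let $c(x,1)=0$ and $c(x,-1)=1$. For $\gamma\in\cG$ put $\gamma_\pm:=\gamma(\cdot\times\{\pm1\})$. The equation $\partial\gamma=0$ says that $\gamma_+-\theta^{-1}_*\gamma_-$ is $\theta$-invariant. This measure is thus zero, and $\ip{\gamma}{c}=1/2$. Also, $\frac12(\delta_{(x,1)}+\delta_{(\theta x,-1)})\in\cG$ for every $x$. So $\min\LP=1/2$, and a feasible $(\rho,h)$ satisfies $h(\theta x)\ge h(x)+\rho$ for all $x$.

Suppose that $\rho>0$. Then each set $\{k\rho\le h<(k+1)\rho\}$, $k\in\mathbb Z$, meets each orbit at most once. One of these sets, say $B$, has positive measure under the Bernoulli$(1/3)$ product measure $\lambda$. Let $\tau_n$ exchange digits $n$ and $n+1$; it preserves $\lambda$. Approximating $B$ by finite unions of cylinders gives $\lambda(B\triangle\tau_nB)\to0$ and $\lambda\{x\in B\mid\tau_nx\ne x\}\to\frac49\lambda(B)$. Hence $B$ contains two distinct points $x$ and $\tau_nx$, a contradiction. Thus $\sup\LD=0<\min\LP$. After a Borel isomorphism of $\X$ onto $[0,1]$, this model satisfies (SU).
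\end{example}

\section{Extension to Constrained Average-Cost MDPs}\label{sec-4}

\subsection{Model Assumption}

Let $c_0,\dots,c_d:\Gamma\to[0,\infty)$ be Borel costs, with average costs $J_0,\dots,J_d$, and let $\kappa\in[0,\infty)^d$. The optimal value of the constrained MDP is
\[
\rho_c^*:=\inf\{J_0(\pi,\zeta)\mid J_i(\pi,\zeta)\le\kappa_i,\ 1\le i\le d\}.
\]
We now take $w:=1+c_0+\dots+c_d$ and define $\cG$, $\cH$ and ``q.s.''\ with this weight. In Definition~\ref{def-tame}, in (M) and in Prop.~\ref{prp-suff}, the continuity or semicontinuity asked of $c$ is asked of every $c_i$. Assumption~\ref{as-ns} is read in this way, and Prop.~\ref{prp-suff} remains valid. In particular, \cite[Assumption~4.1]{Yu22} implies Assumption~\ref{as-ns} with $S=\Gamma$.

\subsection{Linear Programming Formulation and Optimality Results}

For $\beta\in[0,\infty)^d$ let $c^\beta:=c_0+\sum_{i=1}^d\beta_ic_i$. The programs are
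\begin{align*}
\LP\quad&\text{minimize }\ip{\gamma}{c_0}&&\text{subject to }\gamma\in\cG,\quad\ip{\gamma}{c_i}\le\kappa_i,\ 1\le i\le d,\\
\LD\quad&\text{maximize }\rho-\beta\cdot\kappa&&\text{subject to }\rho+h\le c^\beta+Qh\ \text{ q.s.},\quad\rho\in\R,\ h\in\cH,\ \beta\ge0.
\end{align*}
As before, \LDb{} requires $h\in\Fb$ and imposes the inequality on all of $\Gamma$. Up to the sign of $\beta$, it is the dual program of \cite[Sect.~4]{Yu22}. Let $v(z)$ be the value of \LP{} when $\kappa$ is replaced by $z\in\R^d$, and let $e=(1,\dots,1)$. The \emph{Slater condition} says that some $\gamma\in\cG$ has $\ip{\gamma}{c_i}<\kappa_i$ for all $1\le i\le d$.

\begin{theorem}[duality for constrained MDPs]\label{thm-con}
Let Assumption~\ref{as-ns} hold.
\begin{itemize}
\item[\rm(i)] If \LP{} is consistent, then $\sup\LD=\lim_{t\downarrow0}v(\kappa+te)$. Under the Slater condition, this equals $\inf\LP$.
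\item[\rm(ii)] If the Slater condition holds and $S=\varnothing$, then \LD{} has an optimal solution.
\item[\rm(iii)] If $S=\Gamma$ and $\rho_c^*<\infty$, then \LP{} has an optimal solution and $\sup\LDb=\inf\LP=\rho_c^*$.
\end{itemize}
\end{theorem}

By part (i), the only possible source of a gap is a jump of the optimal value when the limits $\kappa_i$ are relaxed. Part (iii) contains \cite[Thm.~4.2]{Yu22}.

\section{Proofs}\label{sec-5}

We write $w=1+c_0+\dots+c_d$, so that the lemmas serve both settings. In Section~\ref{sec-3}, $d=0$ and $c_0=c$.

\subsection{Proofs for Sections~\ref{sec-2} and~\ref{sec-3}}

\subsubsection{Proofs of Props.~\ref{prp-suff} and~\ref{prp-weak}}

\begin{proof}[Proof of Prop.~\ref{prp-suff}]
(i) Let $\gamma$ be $\nu$-singular. For $p$-a.a.\ $x$, the measure $P(x,\cdot)$ is carried by a $\nu$-null set. That set carries $q(\cdot\mid x,a)$ for $\mu(\cdot\mid x)$-a.a.\ $a$, and each such $(x,a)$ lies in $S$.

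(ii) The first claim amounts to showing that $\Gamma$ is tame; we follow the idea of \cite{Yu20}. Given $\delta$, choose $j$ with $w\ge2/\delta$ outside $\Gamma_j$, and let $F$ be the compact set $\proj_\A\Gamma_j$. Assign to each $x$ the continuous map $a\mapsto(q(\cdot\mid x,a),c_0(x,a),\dots,c_d(x,a))$ on $F$. This gives a Borel map from $\X$ into the separable metric space $C(F,\cP(\X)\times\R^{d+1})$ with a uniform metric. By Lusin's theorem \cite[Thm.~7.5.2]{Dud}, it is continuous on a closed set $B$ with $\nu_j(\X\setminus B)\le\delta/2$. So $q$ and the costs are jointly continuous on $B\times F$.

The set $E:=O_j\setminus(D_j\cup B)$ is open, so $K:=\Gamma_j\setminus(E\times\A)$ is compact. It is the union of the closed sets $K\cap(D_j\times\A)$ and $K\cap(B\times F)$. Hence $q$ is continuous and the costs are lower semicontinuous on $K$. For $g=\ind_E$, (M) gives $Qg\le\delta/2$. Therefore
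\[
\ind_{\Gamma\setminus K}\le\tfrac\delta2w+g\le\delta w+g-Qg.
\]

For the second claim, let $U:=\bigcup_j(O_j\setminus D_j)$ and $S:=\Gamma\setminus(U\times\A)$. Each $\Gamma_j\cap S$ is a compact subset of $D_j\times\A$, so $S$ is tame, with $g=0$. Choose $\nu\in\cP(\X)$ with $\nu_j\ll\nu$ for all $j$. By (M), the restriction of $P(x,\cdot)$ to $U$ is absolutely continuous with respect to $\nu$. If $\gamma$ is $\nu$-singular, then $P(x,U)=0$ for $p$-a.a.\ $x$, so $p(U)=0$ and $\gamma(S)=1$. Finally, if all $D_j$ are empty, then $U\supset\bigcup_j\proj_\X\Gamma_j=\X$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prp-weak}]
We show that for $\gamma\in\cG$, $h\in\cH$ and $f\in L^1(\gamma)$,
\begin{equation}\label{eq-weak}
h\le f+Qh\quad\gamma\text{-a.e.}\qquad\Longrightarrow\qquad\ip{\gamma}{f}\ge0.
\end{equation}
Integration over actions gives $h\le\bar f+Ph$ $p$-a.e. For $p$-a.a.\ $x$, every $P^k(x,\cdot)$ is carried by the set where this inequality holds, and it integrates $|\bar f|$ and $h^+$. We may therefore iterate:
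\[
h(x)\le\sum_{k<n}P^k\bar f(x)+P^nh^+(x).
\]
Divide by $n$ and use \eqref{eq-growth} and the ergodic theorem. This gives $\bar f^{\,*}\ge0$ $p$-a.e., and \eqref{eq-weak} follows.

Now let $(\rho,h)$ be feasible for \LD, and let $u:=c+Qh-h-\rho$, so that $u\ge0$ q.s. Applying \eqref{eq-weak} to $f=c-\rho-\min\{u,1\}$ gives $\ip{\gamma}{c}-\rho\ge\ip{\gamma}{\min\{u,1\}}$. This proves $\sup\LD\le\inf\LP$ and the complementarity statement. The inequality $\sup\LDb\le\sup\LD$ holds because $\Fb\subset\cH$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm-main}}

The central step is the following result, which holds in every model.

\begin{prop}\label{prp-key}
Let $\nu\in\cP(\X)$. Let $f:\Gamma\to\R$ be Borel, with $f/w$ bounded and $\ip{\gamma}{f}\ge0$ for all $\gamma\in\cG$. Then there are a universally measurable set $C\subset\X$ and a function $h\in\cH$, vanishing outside $C$, such that for every $\gamma\in\cG$:
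\begin{itemize}
\item[\rm(a)] $C$ is $\gamma$-invariant;
\item[\rm(b)] $h(x)\le f(x,a)+Qh(x,a)$ for $\gamma$-a.a.\ $(x,a)$ with $x\in C$;
\item[\rm(c)] if $p(C)=0$, then $\gamma$ is $\nu$-singular.
\end{itemize}
\end{prop}

Steps (i)--(iii) below prove this proposition. Step (iv) treats the tame set, and Step (v) completes the proof of the theorem. By scaling $f$, we may assume $|f|\le w$. Any nonzero $\eta\in\Mw$ with $\partial\eta=0$ is a multiple of an element of $\cG$. Hence
\begin{equation}\label{eq-circ}
\eta\in\Mw,\quad\partial\eta=0\qquad\Longrightarrow\qquad\ip{\eta}{f}\ge0.
\end{equation}

\medskip\noindent{\bf Step (i): the least cost of reaching a target.}
For $\alpha,\phi\in\cP(\X)$, call $\eta\in\Mw$ a \emph{flow from $\alpha$ to $\phi$} if $\partial\eta=\alpha-\phi$. A flow from $\alpha$ to $\zeta$ plus a flow from $\zeta$ to $\phi$ is a flow from $\alpha$ to $\phi$. Define
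\[
m_\phi(x):=\inf_\eta\ip{\eta}{w},\qquad h_\phi(x):=\inf_\eta\ip{\eta}{f},\qquad C_\phi:=\{x\mid-\infty<h_\phi(x)<\infty\},
\]
where $\eta$ ranges over the flows from $\delta_x$ to $\phi$. Then $h_\phi\le m_\phi$, and $C_\phi\subset\{m_\phi<\infty\}$.

\begin{lemma}\label{lem-glue}
The functions $m_\phi$ and $h_\phi$ are universally measurable. If $\alpha\in\cP(\X)$ and $\ip{\alpha}{m_\phi}<\infty$, then, with $\eta$ ranging over the flows from $\alpha$ to $\phi$,
\begin{equation}\label{eq-glue}
\inf_\eta\ip{\eta}{f}\le\ip{\alpha}{h_\phi},\qquad\inf_\eta\ip{\eta}{w}\le\ip{\alpha}{m_\phi}.
\end{equation}
Consequently,
\begin{equation}\label{eq-sub}
h_\phi(x)\le f(x,a)+Qh_\phi(x,a)\qquad\text{whenever }Qm_\phi(x,a)<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Write a finite measure on $\Gamma$ as $\eta=t\sigma$, with $(t,\sigma)$ in the Borel space $[0,\infty)\times\cP(\Gamma)$. The integral of a nonnegative Borel function with respect to $\eta$ is a Borel function of $(t,\sigma)$. The equation $\partial\eta=\delta_x-\phi$ need only be tested on a countable algebra that generates the Borel sets of $\X$. So the set of $(x,t,\sigma)$ for which $t\sigma$ is a flow from $\delta_x$ to $\phi$ is Borel.

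The selection theorem now gives the measurability claim. For $\epsilon>0$ it also gives flows $\eta^0_x,\eta^1_x$ from $\delta_x$ to $\phi$, universally measurable in $x\in\{m_\phi<\infty\}$, with
\[
\ip{\eta^0_x}{w}\le m_\phi(x)+1,\qquad\ip{\eta^1_x}{f}\le u_\epsilon(x):=\max\{h_\phi(x)+\epsilon,-1/\epsilon\}.
\]
The function $x\mapsto\ip{\eta^1_x}{w}$ is finite but need not be $\alpha$-integrable. So let $E_r$ be the set where it is at most $r$, and put
\[
\eta_r:=\int_{E_r}\eta^1_x\,\alpha(dx)+\int_{\X\setminus E_r}\eta^0_x\,\alpha(dx).
\]
Then $\eta_r\in\Mw$ and $\partial\eta_r=\alpha-\phi$. Moreover,
\[
\ip{\eta_r}{f}\le\int_{E_r}u_\epsilon\,d\alpha+\int_{\X\setminus E_r}(m_\phi+1)\,d\alpha.
\]
Since $-1/\epsilon\le u_\epsilon\le m_\phi+\epsilon$ and $\alpha(E_r)\uparrow1$, the right side tends to $\ip{\alpha}{u_\epsilon}$ as $r\to\infty$. As $\epsilon\downarrow0$, this decreases to $\ip{\alpha}{h_\phi}\in[-\infty,\infty)$. The first inequality in \eqref{eq-glue} follows. The second is the case $f=w$.

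Finally, $\delta_{(x,a)}$ is a flow from $\delta_x$ to $q(\cdot\mid x,a)$. So \eqref{eq-glue} with $\alpha=q(\cdot\mid x,a)$ gives \eqref{eq-sub}.
\end{proof}

\medskip\noindent{\bf Step (ii): behavior along an arbitrary stationary pair.}
In the next lemma, no relation between $\phi$ and $\gamma$ is assumed.

\begin{lemma}\label{lem-growth}
Let $\phi\in\cP(\X)$ and $\gamma\in\cG$.
\begin{itemize}
\item[\rm(a)] For $p$-a.a.\ $x$ with $m_\phi(x)<\infty$, we have $P^nm_\phi(x)<\infty$ for all $n$ and $n^{-1}P^nm_\phi(x)\to0$.
\item[\rm(b)] The set $C_\phi$ is $\gamma$-invariant, and $h_\phi\le f+Qh_\phi$ holds for $\gamma$-a.a.\ $(x,a)$ with $x\in C_\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix an integer $r\ge1$ and a Borel set $B\subset\{m_\phi\le r\}$ with $p(B)=p\{m_\phi\le r\}$. Define
\[
T(x,E):=P(x,E\setminus B),\qquad W:=\sum_{k\ge0}T^k\bar w,\qquad V:=\ind_{\X\setminus B}W,\qquad g:=\ind_BPV.
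\]
Then $W=\bar w+PV$. Let $p_B:=p(\cdot\cap B)$. Since $p=p_B+pT$, iteration gives $\sum_kp_BT^k\le p$, which is Kac's inequality. Thus $\int_BW\,dp\le\ip{p}{\bar w}<\infty$, and
\begin{equation}\label{eq-kac}
\ip{p}{g}=\int_B(W-\bar w)\,dp\le\int_{\{m_\phi>r\}}\bar w\,dp.
\end{equation}

We claim that $m_\phi\le V+r$ everywhere. This is clear on $B$ and where $W=\infty$. For any other $x$, the measure $\alpha:=\sum_k\delta_xT^k$ is finite and satisfies $\alpha=\delta_x+\alpha T$. Hence
\[
\partial(\alpha\otimes\mu)=\alpha-\alpha P=\delta_x-\zeta,\qquad\zeta:=(\alpha P)(\cdot\cap B).
\]
The left side has total mass zero, so $\zeta$ is a probability measure on $B$. Thus $\alpha\otimes\mu$ is a flow from $\delta_x$ to $\zeta$, with $\ip{\alpha\otimes\mu}{w}=W(x)$. As $\ip{\zeta}{m_\phi}\le r$, the claim follows from \eqref{eq-glue}.

Next, $PV\le V+g$: on $B$ this is an equality, and outside $B$ we have $PV\le W=V$. By induction, $P^nV\le V+\sum_{k<n}P^kg$. Since $V=0$ on $B$,
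\begin{equation}\label{eq-Pm}
P^nm_\phi\le r+\sum_{k<n}P^kg\qquad\text{on }B.
\end{equation}
The right side is $p$-integrable and $r$ is arbitrary. So all the functions $P^nm_\phi$ are finite $p$-a.e.\ on $Y:=\{m_\phi<\infty\}$. The case $n=1$ shows that $Y$ is $\gamma$-invariant.

If $p(Y)=0$, there is nothing more to prove. Otherwise we condition $\gamma$ on $\{x\in Y\}$ and apply the above to the conditioned measure; that is, we may assume $p(Y)=1$. Let $\ell:=\limsup_nn^{-1}P^nm_\phi$. By \eqref{eq-Pm}, the ergodic theorem and \eqref{eq-kac},
\[
\int_{\{m_\phi\le r\}}\ell\,dp\le\ip{p}{g^*}=\ip{p}{g}\le\int_{\{m_\phi>r\}}\bar w\,dp.
\]
Letting $r\to\infty$ gives $\ell=0$ $p$-a.e.

(b) By (a), $Qm_\phi(x,a)<\infty$ for $\gamma$-a.a.\ $(x,a)$ with $x\in C_\phi$. For such a pair, \eqref{eq-sub} holds and $Qh_\phi^+(x,a)<\infty$. Since $h_\phi(x)>-\infty$, \eqref{eq-sub} also gives $Qh_\phi(x,a)>-\infty$. So $h_\phi$ is $q(\cdot\mid x,a)$-integrable, and $q(C_\phi\mid x,a)=1$.
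\end{proof}

\medskip\noindent{\bf Step (iii): choosing countably many targets.}

\begin{lemma}\label{lem-target}
If $\gamma\in\cG$ is not $\nu$-singular, there is $\phi\in\cP(\X)$ with $\phi\ll\nu$, $\phi\ll p$ and $\phi(C_\phi)=1$.
\end{lemma}

\begin{proof}
We first find a minorization. This is a form of the classical theorem on the existence of small sets (see \cite[Chap.~2]{Num}); we include a proof because the chain need not be irreducible.

Let $R:=\sum_{n\ge1}2^{-n}P^n$. The Borel $\sigma$-algebra of $\X$ is countably generated, so the density of the $\nu$-absolutely continuous part of $R(x,\cdot)$ has a jointly Borel version. Let $k(x,y)$ be the minimum of this version and $1$, and let $N:=\{x\mid\int k(x,y)\nu(dy)>0\}$. Then $x\notin N$ exactly when $P^n(x,\cdot)\perp\nu$ for all $n\ge1$. By hypothesis, $p(N)>0$.

For $x\notin N$, the measure $R^2(x,\cdot)$ is singular with respect to $\nu$ and dominates the measure $\big(\int R(x,dy)k(y,z)\big)\nu(dz)$. Hence $R(x,N)=0$. Since $pR=p$, it follows that $R(x,N)=1$ for $p$-a.a.\ $x\in N$. For these $x$, the nonzero measure $k(x,y)\nu(dy)$ is carried by $N$. Therefore
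\[
k_2(x,z):=\int k(x,y)k(y,z)\,\nu(dy)
\]
is positive on a set of positive $(p\times\nu)$-measure.

The maps $x\mapsto k(x,\cdot)$ and $z\mapsto k(\cdot,z)$ into the separable space $L^2(\nu)$ are Borel, and $k_2(x,z)$ is the inner product of their values. The set of pairs in $L^2(\nu)\times L^2(\nu)$ with positive inner product is a countable union of open rectangles, on each of which the inner product is bounded away from zero. The preimage of one of these rectangles has positive measure. So there are Borel sets $B_1,B_2$ and $\delta>0$ with $p(B_1)>0$, $\nu(B_2)>0$ and $k_2\ge\delta$ on $B_1\times B_2$. Put $\phi:=\nu(\cdot\mid B_2)$ and $s:=\delta\,\nu(B_2)\ind_{B_1}$. Since $R^2(x,dz)\ge k_2(x,z)\nu(dz)$, the kernel
\[
T(x,\cdot):=R^2(x,\cdot)-s(x)\phi
\]
is nonnegative. Clearly $\phi\ll\nu$. Iterating the identity $p=\ip{p}{s}\phi+pT$ gives
\begin{equation}\label{eq-min}
\ip{p}{s}\sum_{j\ge0}\phi T^j\le p.
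\end{equation}
As $\ip{p}{s}>0$, this shows that $\phi\ll p$.

We now construct flows to $\phi$. Since $(I+R)P=2R$, we have $(I+R)^2(I-P)=I-R^2$. Let
\[
\alpha_x:=\sum_{j\ge0}\delta_xT^j,\qquad\eta_x:=\big(\alpha_x(I+R)^2\big)\otimes\mu.
\]
By \eqref{eq-min} and $p(I+R)^2=4p$,
\[
\int\ip{\eta_x}{w}\,\phi(dx)\le4\ip{\gamma}{w}/\ip{p}{s}<\infty.
\]
If $\ip{\eta_x}{w}<\infty$, then $\alpha_x$ is finite and
\[
\partial\eta_x=\alpha_x-\alpha_xR^2=\delta_x-\ip{\alpha_x}{s}\phi.
\]
Comparing total masses gives $\ip{\alpha_x}{s}=1$, so $\eta_x$ is a flow from $\delta_x$ to $\phi$. Consequently $\ip{\phi}{m_\phi}<\infty$, and $h_\phi^+$ is $\phi$-integrable.

A flow from $\phi$ to $\phi$ satisfies $\partial\eta=0$. So \eqref{eq-glue} with $\alpha=\phi$, together with \eqref{eq-circ}, gives $\ip{\phi}{h_\phi}\ge0$. Hence $h_\phi$ is finite $\phi$-a.e.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prp-key}]
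Choose a sequence $\phi_1,\phi_2,\dots$ in $\cP(\X)$ that maximizes $\nu(\bigcup_iC_{\phi_i})$. One exists, because countably many nearly optimal sequences can be merged. Let $C:=\bigcup_iC_{\phi_i}$. By maximality,
\begin{equation}\label{eq-max}
\nu(C_\phi\setminus C)=0,\qquad\forall\,\phi\in\cP(\X).
\end{equation}
Let $C_i:=C_{\phi_i}\setminus\bigcup_{j<i}C_{\phi_j}$. Define $h:=h_{\phi_i}$ on $C_i$, and $h:=0$ outside $C$. This function is real-valued and universally measurable.

Fix $\gamma\in\cG$. By Lemma~\ref{lem-growth}(b) and Section~\ref{sec-tools}, the sets $C_i$, $C$ and $\X\setminus C$ are $\gamma$-invariant. In particular, (a) holds. For $p$-a.a.\ $x\in C_i$ we have $P^nh^+(x)=P^nh_{\phi_i}^+(x)\le P^nm_{\phi_i}(x)$ for all $n$. For $p$-a.a.\ $x\notin C$ we have $P^nh^+(x)=0$. So $h\in\cH$ by Lemma~\ref{lem-growth}(a). Likewise, $Qh=Qh_{\phi_i}$ for $\gamma$-a.a.\ $(x,a)$ with $x\in C_i$, and (b) follows from Lemma~\ref{lem-growth}(b).

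For (c), suppose that $p(C)=0$ and that $\gamma$ is not $\nu$-singular. Take $\phi$ from Lemma~\ref{lem-target}. Since $\phi\ll p$, we have $\phi(C_\phi\setminus C)=1$. Since $\phi\ll\nu$, this contradicts \eqref{eq-max}.
\end{proof}

\medskip\noindent{\bf Step (iv): the tame set.}

\begin{lemma}\label{lem-compact}
Let $S$ be tame. There are $g_1,g_2,\ldots\in\Fb$ with the following property. Suppose that $\gamma_n\in\cP(\Gamma)$, $\gamma_n(S)=1$, $M:=\limsup_n\ip{\gamma_n}{w}<\infty$, and $\ip{\gamma_n}{g_j-Qg_j}\to0$ for every $j$. Then there is $\gamma\in\cG$ with $\gamma(S)=1$ and $\ip{\gamma}{c_i}\le\limsup_n\ip{\gamma_n}{c_i}$ for $0\le i\le d$.
\end{lemma}

\begin{proof}
Let the $g_j$ consist of the functions in \eqref{eq-tame} for $\delta=1/l$, $l\ge1$, together with a countable set $\mathcal C$ of bounded continuous functions that separates the points of $\cP(\X)$. Let $K_l$ be the union of the compact sets for $\delta=1,1/2,\dots,1/l$. Continuity and lower semicontinuity pass to finite unions of closed sets, so they hold on $K_l$. By \eqref{eq-tame}, $\liminf_n\gamma_n(K_l)\ge1-M/l$.

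Pass to a subsequence along which, for every $l$, the restriction of $\gamma_n$ to $K_l$ converges weakly to a measure $\gamma^l$ on $K_l$. Then $\gamma^l\le\gamma^{l+1}$ and $1-M/l\le\gamma^l(\Gamma)\le1$. The increasing limit $\gamma$ of the $\gamma^l$ is a probability measure carried by $S$.

Let $u\ge0$ be Borel and lower semicontinuous on each $K_l$. Then $\ip{\gamma^l}{u}\le\liminf_n\ip{\gamma_n}{u}$ for every $l$, and hence $\ip{\gamma}{u}\le\liminf_n\ip{\gamma_n}{u}$. Taking $u=c_i$ gives the bounds on the costs. Taking $u=2\|g\|_\infty\pm(g-Qg)$ with $g\in\mathcal C$ gives $\ip{\gamma}{g-Qg}=0$. Thus $\partial\gamma=0$.
\end{proof}

\begin{lemma}\label{lem-bdd}
Let $d=0$, let $S$ be tame, and let $\rho<\rho_S$ be a real number. Then there is $h_0\in\Fb$ with $\rho+h_0\le c+Qh_0$ on $S$.
\end{lemma}

\begin{proof}
We may assume $S\ne\varnothing$. Let $u_j:=g_j-Qg_j$. By Lemma~\ref{lem-compact}, there is an $n$ such that no probability measure $\gamma$ on $S$ satisfies both $\ip{\gamma}{c}\le\rho+1/n$ and $|\ip{\gamma}{u_j}|\le1/n$ for all $j\le n$. So $(\rho,0,\dots,0)\in\R^{n+1}$ is not in the closed convex hull of the points $(c+r,u_1,\dots,u_n)(x,a)$, where $(x,a)\in S$ and $r\ge0$. Strict separation gives $t\ge0$, $b\in\R^n$ and $\epsilon>0$ with
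\[
t\,c+\sum_{j\le n}b_ju_j\ge t\rho+\epsilon\qquad\text{on }S.
\]
Choose $t'>t$ with $(t'-t)\rho\le\epsilon$. Since $c\ge0$, we get $t'c+\sum_jb_ju_j\ge t'\rho$ on $S$. Take $h_0:=-\sum_jb_jg_j/t'$.
\end{proof}

\medskip\noindent{\bf Step (v): conclusion.}
Let $\rho$ be a real number with $\rho\le\inf\LP$ and $\rho<\rho_S$. Take $C$ and $h$ from Prop.~\ref{prp-key} with $f=c-\rho$, and take $h_0$ from Lemma~\ref{lem-bdd}. The function $\tilde h:=h+\ind_{\X\setminus C}h_0$ belongs to $\cH$. We check that $(\rho,\tilde h)$ is feasible for \LD.

Fix $\gamma\in\cG$. For $\gamma$-a.a.\ $(x,a)$ with $x\in C$, we have $Q\tilde h=Qh$, and the constraint follows from Prop.~\ref{prp-key}(b). If $p(C)<1$, then $\gamma$ conditioned on $\{x\notin C\}$ lies in $\cG$. It is $\nu$-singular by Prop.~\ref{prp-key}(c), so it is carried by $S$. Thus, for $\gamma$-a.a.\ $(x,a)$ with $x\notin C$, we have $(x,a)\in S$ and $Q\tilde h=Qh_0$. The constraint holds there as well.

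Since $\rho_S\ge\inf\LP$, every $\rho<\inf\LP$ is allowed in this construction. With Prop.~\ref{prp-weak}, this proves (i). If $\inf\LP<\rho_S$, then $\rho=\inf\LP$ is allowed, which proves (ii).

For (iii), let $S=\Gamma$. Then $\rho_S=\inf\LP$, so Lemma~\ref{lem-bdd} and Prop.~\ref{prp-weak} give $\sup\LDb=\inf\LP$. If this value is finite, Lemma~\ref{lem-compact} applied to a minimizing sequence shows that it is attained. Clearly $\rho^*\le\inf\LP$. Conversely, let $J(\pi,\zeta)<\infty$, and let $\gamma_n$ be the average of the laws of $(x_k,a_k)$, $0\le k<n$. A telescoping sum gives
\begin{equation}\label{eq-tele}
|\ip{\gamma_n}{g-Qg}|\le2\|g\|_\infty/n,\qquad\forall\,g\in\Fb.
\end{equation}
By Lemma~\ref{lem-compact}, some $\gamma\in\cG$ has $\ip{\gamma}{c}\le J(\pi,\zeta)$. Hence $\inf\LP\le\rho^*$. \qed

\subsubsection{Proof of Corollary~\ref{cor-ns}}

Replace $\nu$ by an equivalent probability measure. By Prop.~\ref{prp-suff}(i) and Theorem~\ref{thm-main}, there is $h$ such that $(\rho,h)$ is feasible for \LD. If all the measures $q(\cdot\mid x,a)$ are absolutely continuous with respect to $\nu$, then so is $\hat\gamma$ for every $\gamma\in\cG$. In that case, replacing $h$ by a Borel function equal to it $\nu$-a.e.\ preserves feasibility. Let $\Gamma_0$ be the set where $Qh^+<\infty$ and \eqref{eq-bell} holds. It is universally measurable by \cite[Prop.~7.46]{BS}, and it carries every $\gamma\in\cG$. The statements about \eqref{eq-acoe} follow from the complementarity in Prop.~\ref{prp-weak}. \qed

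\subsection{Proof of Theorem~\ref{thm-con}}

(i) The function $v:\R^d\to[0,\infty]$ is convex and nonincreasing, and it is finite at $\kappa$. By monotonicity, the value at $\kappa$ of its lower semicontinuous hull is $\underline v:=\lim_{t\downarrow0}v(\kappa+te)$. The lower semicontinuous hull of a proper convex function is its biconjugate \cite[Thm.~12.2]{Roc}, so
\[
\underline v=\sup_{\beta\in\R^d}\ \inf_{z\in\R^d}\{v(z)+\beta\cdot(z-\kappa)\}.
\]
The infimum is $-\infty$ unless $\beta\ge0$, and for $\beta\ge0$ it equals
\[
\Lambda(\beta):=\inf_{\gamma\in\cG}\ip{\gamma}{c^\beta}-\beta\cdot\kappa.
\]
By \eqref{eq-weak}, a feasible point $(\rho,h,\beta)$ of \LD{} has objective value at most $\Lambda(\beta)$. Hence $\sup\LD\le\underline v$.

Since $\Lambda(\beta+te)\ge\Lambda(\beta)-t\,e\cdot\kappa$ for $t>0$, the supremum of $\Lambda$ may be restricted to vectors $\beta$ with positive components. For such a $\beta$, the ratio $(1+c^\beta)/w$ is bounded above and away from zero. The unconstrained MDP with cost $c^\beta$ therefore has the same sets $\cG$ and $\cH$, and it satisfies Assumption~\ref{as-ns} with the same $\nu$ and $S$. Theorem~\ref{thm-main}(i) gives feasible points $(\rho,h,\beta)$ with objective values arbitrarily close to $\Lambda(\beta)$. Thus $\sup\LD=\underline v$.

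Under the Slater condition, $\kappa$ is an interior point of $\{v<\infty\}$. Then $v$ has a subgradient $-\beta^*$ at $\kappa$ \cite[Thm.~23.4]{Roc}. It follows that $\beta^*\ge0$ and $\Lambda(\beta^*)=v(\kappa)$, so $\underline v=v(\kappa)$.

\smallskip
(ii) Let $\rho:=v(\kappa)+\beta^*\cdot\kappa=\inf_{\gamma\in\cG}\ip{\gamma}{c^{\beta^*}}$, and apply Prop.~\ref{prp-key} to $f=c^{\beta^*}-\rho$. Since $S=\varnothing$, no element of $\cG$ is $\nu$-singular. By parts (a) and (c) of that proposition, $p(C)=1$ for every $\gamma\in\cG$. So $(\rho,h,\beta^*)$ is feasible, and its objective value is $v(\kappa)$.

\smallskip
(iii) Let $(\pi,\zeta)$ satisfy the constraints and have $J_0(\pi,\zeta)<\infty$. By \eqref{eq-tele} and Lemma~\ref{lem-compact}, some $\gamma\in\cG$ has $\ip{\gamma}{c_i}\le J_i(\pi,\zeta)$ for all $i$. Hence \LP{} is consistent and $v(\kappa)=\rho_c^*$.

Next choose $\gamma_n\in\cG$ with $\ip{\gamma_n}{c_0}\le\underline v+1/n$ and $\ip{\gamma_n}{c_i}\le\kappa_i+1/n$ for $1\le i\le d$. Lemma~\ref{lem-compact} gives a feasible point of \LP{} with cost at most $\underline v$. Since $\underline v\le v(\kappa)$, this point is optimal and $\underline v=v(\kappa)$. Finally, the argument in (i), with Theorem~\ref{thm-main}(iii) in place of Theorem~\ref{thm-main}(i), gives $\sup\LDb=\underline v$. \qed

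\end{document}
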